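\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\D{\mathcal D}
\def\EE{\mathcal E}
\def\RR{\mathcal R}
\def\A{\mathcal A}
\def\bo{\bar\omega_n}

\title{General Pairwise Comparison Models\\ at the Connectivity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Xu and Chen proved that the maximum likelihood estimator in a general log-concave pairwise comparison model has entrywise error $O(\omega_n(q_n/p_n)\sqrt{(\log n)^3/(np_n)})$. Here the $n$ subjects are compared at rates between $p_n$ and $q_n$, and $\omega_n$ is a constant of the model. They asked whether the extra logarithms can be removed. We prove the bound $O(\omega_n\sqrt{\log n/(np_n)})$ for the same estimator under weaker assumptions. For bounded $\omega_n$, this rate is minimax optimal, holds down to a constant multiple of the connectivity threshold, and is unaffected by the heterogeneity $q_n/p_n$. The log-likelihood needs only one derivative, may be misspecified, and needs curvature on only half of the outcomes. For a deterministic graph with bounded multiplicities and spectral gap $\lambda$, we obtain the rate $\omega_n\log n/\sqrt\lambda$ and show that it is sharp under our assumptions.
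\end{abstract}

\section{Introduction}

Tournaments, preference surveys and rating platforms all produce comparisons between pairs of subjects. A standard description gives each subject $i\in[n]$ a latent score $u_i$ and lets a comparison of $i$ with $j$ have density or mass function $f(x;u_i-u_j)$. The Bradley--Terry (BT) model is the binary logistic case. Other choices of $f$ describe ties, ordinal scales and continuous margins. A reliable ranking requires every score to be estimated well, so we study the $\ell_\infty$ error of the maximum likelihood estimator (MLE) $\widehat u$.

Han, Xu and Chen \cite{HXC} developed a theory for all $f$ that are strongly log-concave in the parameter and have a sub-gaussian score function. When pairs are compared independently at rates in $[p_n,q_n]$, their main theorem states that
\begin{equation}\label{old}
\|\widehat u-u\|_\infty\lesssim \omega_n\,\frac{q_n}{p_n}\sqrt{\frac{(\log n)^3}{np_n}},
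\end{equation}
where $\omega_n$ is the size of the score function divided by the least curvature of $\log f$. Even for $q_n=p_n$ and $\omega_n\asymp1$, this gives consistency only when $np_n\gg(\log n)^3$, whereas the graph becomes connected at $np_n\approx\log n$. Closing this gap is posed as an open problem in \cite[Section 7]{HXC}.

Most sharper results concern the BT model, and we quote them for bounded scores. On Erd\H{o}s--R\'enyi graphs, Chen, Gao and Zhang \cite{CGZ} obtained the rate $\sqrt{\log n/(np_n)}$ for $np_n\gtrsim\log n$, building on the leave-one-out method of \cite{CFMW}. For heterogeneous graphs, Yang et al.\ \cite{YCOM} refined the electrical-network analysis of \cite{Chen} and reached this rate with a reweighted MLE when $np_n\gtrsim(\log n)^3$. Two recent papers treat the ordinary MLE on graphs with spectral gap $\lambda$. Yang and Ma \cite{YM} prove the rate $\sqrt{(\log n)^3/\lambda}$. Han, Luo and Xu \cite{HLX} prove a bound in terms of effective resistances, which yields $\sqrt{\log n/\lambda}+(\log n)^2/\lambda$ when $\lambda\gg(\log n)^2$. Thus, even in the BT model, the best of these results for heterogeneous random graphs needs $np_n\gg(\log n)^2$ for consistency.

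For general $f$, Han, Tang and Xu \cite{HTX} obtained sharp bounds for individual coordinates. They assume bounded second and third derivatives of $\log f$ and $np_n\gg(q_n/p_n)^{10}(\log n)^8$. The rate-optimal results above all use smoothness of the likelihood, which is not assumed in \cite{HXC}.

This paper settles the problem without any added smoothness. Our contributions are the following.
\begin{itemize}
\item We remove both the factor $\log n$ and the factor $q_n/p_n$ from \eqref{old} (Theorem \ref{main}). The resulting rate is minimax optimal in $n$ and $p_n$ (Proposition \ref{minimax}). For heterogeneous random graphs it also improves on \cite{HLX,YM} in the BT model.
\item We enlarge the class of models. The least curvature is replaced by a median curvature, the second derivative need not exist, and no separate condition is needed for the existence of the MLE.
\item For deterministic graphs with bounded multiplicities, we prove the rate $\omega_n\log n/\sqrt\lambda$ (Theorem \ref{fixed}). A quasi-likelihood example attains it (Proposition \ref{sharp}). Hence Theorem \ref{main} does not follow from any bound in terms of the spectral gap alone.
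\end{itemize}

Section \ref{setup} gives the assumptions, and Section \ref{results} states the result for random graphs. Section \ref{examples} applies it to specific models. Section \ref{graphs} treats deterministic graphs, and Section \ref{discussion} lists open questions. All proofs are in the Appendices.

\subsection{Notation}

A comparison graph $G=(V,E)$ is a multigraph on $V=[n]$ with one edge per comparison. We write $n_{ij}$ for the number of edges between $i$ and $j$, and $d_i$ for the degree of $i$. Sums over $j\sim i$ count multiplicities. The set of vertices outside $S$ with a neighbor in $S$ is $\delta S$. Each edge $e=(i,j)$ has a fixed orientation, and $\nabla_ev=v_i-v_j$. The Laplacian $L$ is defined by $v^TLv=\|\nabla v\|^2$, where $\|\cdot\|$ is the Euclidean norm. Its second smallest eigenvalue $\lambda$ is the \emph{spectral gap}; always $d_i\ge\lambda/2$. The same terms apply to weighted graphs. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum.

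\section{Problem setup}\label{setup}

\subsection{Pairwise comparisons}

Let $u\in\R^n$ with $u_1=0$, and let $M_n=\max_{i,j}|u_i-u_j|$. Given the graph, the outcomes $X_e$ are independent. The law of $X_e$ depends only on the relative score $y_e=\nabla_eu$, and $X_y$ denotes an outcome with relative score $y$. Let $\ell(x;y)$ be concave and differentiable in $y$, put $g=\partial\ell/\partial y$, and define
\begin{equation}\label{mle}
\widehat u=\operatorname*{arg\,max}_{v\in\R^n,\ v_1=0}\ \sum_{e\in E}\ell(X_e;\nabla_ev).
\end{equation}
The choice $\ell=\log f$ gives the MLE. We impose two conditions at every $y$ of the form $u_i-u_j$.

\begin{condition}[score]\label{c1}
$\E g(X_y;y)=0$ and $\E\exp\{g(X_y;y)^2/\sigma_n^2\}\le2$.
\end{condition}

\begin{condition}[median curvature]\label{c2}
With probability at least $1/2$, the function $t\mapsto g(X_y;t)+\kappa_nt$ is nonincreasing on $[y-1,y+1]$.
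\end{condition}

Here $\sigma_n,\kappa_n>0$. The model enters our bounds only through
\[
\bo=\sigma_n/\kappa_n .
\]

\begin{remark}\label{compare}
In \cite{HXC}, $\omega_n=\min\{C_n^{(2)},C_n^{(4)}\}/C_n^{(3)}$. The constants $C_n^{(2)}$ and $C_n^{(4)}$ bound the supremum and the sub-gaussian norm of the score function for $|y|\le M_n$. The constant $C_n^{(3)}$ is the infimum of $|\partial g/\partial y|$ over all $x$ and all $|y|\le M_n+1$. For a true likelihood the centering in Condition \ref{c1} is automatic: concavity gives
\[
1=\E\{f(X_y;y+t)/f(X_y;y)\}\le\E e^{tg(X_y;y)},
\]
so the right side is minimized at $t=0$. The assumptions of \cite{HXC} therefore imply both conditions, with $\bo\le\omega_n/\sqrt{\log2}$.
\end{remark}

\subsection{Comparison graphs}

Fix an integer $T\ge1$. In a \emph{random design}, the counts $n_{ij}\sim\mathrm{Bin}(T,p_{ij})$, $i<j$, are independent. The design $G(n,p_n,q_n)$ of \cite{HXC} is the case $p_n\le p_{ij}\le q_n$. We also allow some rates to vanish.

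\begin{defn}
Let $p_n,\gamma\in(0,1]$. A random design is $(p_n,\gamma)$-connected if the weighted graph with weights $p_{ij}\wedge p_n$ has spectral gap at least $\gamma np_n$.
\end{defn}

The design $G(n,p_n,q_n)$ is $(p_n,1)$-connected for every $q_n$. A bipartite design is $(p_n,\gamma)$-connected if both sides have at least $\gamma n$ vertices and all cross rates are at least $p_n$.

\section{Main results}\label{results}

\subsection{Existence and uniform consistency}

\begin{thm}[random designs]\label{main}
There are constants $C_0,C,n_0$, depending only on $T$ and $\gamma$, with the following property. Suppose that Conditions \ref{c1} and \ref{c2} hold, the design is $(p_n,\gamma)$-connected, $n\ge n_0$, and
\begin{equation}\label{sparse}
np_n\ge C_0(1+\bo^2)\log n .
\end{equation}
Then, with probability at least $1-n^{-2}$, the maximizer in \eqref{mle} exists, is unique, and satisfies
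\[
\|\widehat u-u\|_\infty\le C\,\bo\sqrt{\frac{\log n}{np_n}} .
\]
\end{thm}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Theorems 2 and 3 of \cite{HXC} assume that the right side of \eqref{old} tends to zero. They also assume an existence condition that forces $np_n/\log n\to\infty$. By Remark \ref{compare}, these assumptions imply \eqref{sparse}. Theorem \ref{main} thus applies whenever those theorems do, and its bound is smaller by a factor of order at least $(q_n/p_n)\log n$.

\begin{cor}\label{cor}
Suppose that Conditions \ref{c1} and \ref{c2} hold with $\bo=O(1)$. On $G(n,p_n,q_n)$, with $q_n$ arbitrary, $\widehat u$ is uniformly consistent whenever $np_n/\log n\to\infty$.
\end{cor}

\begin{remark}
Like \cite{HXC}, we study level sets of the error $\widehat u-u$. Their argument pays for a union bound over all vertex sets at every level. We instead test the likelihood equations against one exponential function of the error, a device familiar from Moser's method for elliptic equations. Two new estimates make this work. The first bounds the noise against all test functions with connected level sets, with no logarithmic cost per vertex (Proposition \ref{noise}). The second shows that a vertex with a large error is pulled back strongly along a fixed fraction of $np_n$ edges (Lemma \ref{pull}). Its proof adapts the leave-one-out idea of \cite{CFMW}. We delete only edges that pull weakly, which is why no upper bound on the curvature is needed.
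\end{remark}

\subsection{Optimality}

A standard application of Fano's inequality shows that the rate in Theorem \ref{main} and the sparsity condition in Corollary \ref{cor} are optimal.

\begin{prop}\label{minimax}
Suppose that the Kullback--Leibler divergence of $f(\cdot;y)$ from $f(\cdot;0)$ is at most $Iy^2$ for $|y|\le1$. Let $T=1$ and $p_{ij}=p_n$ for all pairs. For large $n$ and every estimator $\widetilde u$, there is a $u$ with $M_n\le1$ such that
\[
\P\Big(\|\widetilde u-u\|_\infty\ge\tfrac12\min\Big\{1,\sqrt{\tfrac{\log n}{4Inp_n}}\Big\}\Big)\ge\tfrac12 .
\]
\end{prop}

\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\section{Examples}\label{examples}

\subsection{Binary and multiple outcomes}

The BT, Thurstone--Mosteller, Rao--Kupper and Davidson models have $\omega_n=O(1)$ when $M_n=O(1)$; see \cite[Section 4]{HXC}. In each of them, the MLE on $G(n,p_n,q_n)$ has error $O(\sqrt{\log n/(np_n)})$ once $np_n$ exceeds a large multiple of $\log n$. The scores may also spread out as $n$ grows. In the BT model $\bo\lesssim e^{M_n}$, so the error is $O(e^{M_n}\sqrt{\log n/(np_n)})$ whenever this quantity is below a small constant.

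\subsection{Continuous outcomes}

Let $X_y=y+\varepsilon$. In the following cases $\bo$ does not depend on $M_n$, so the scores are unrestricted.
\begin{itemize}
\item \emph{Gaussian noise.} This is the paired cardinal model, and $\bo$ is a constant multiple of the standard deviation.
\item \emph{Logistic noise.} Here $g(x;y)=\tanh((x-y)/2)$. Since $C_n^{(3)}=0$, the bound \eqref{old} is vacuous. But $\P(|\varepsilon|\le\log3)=1/2$, so $\bo=O(1)$.
\item \emph{Huber's loss with any symmetric noise,} including Cauchy noise. Let $g(x;y)$ be $x-y$ truncated to $[-b,b]$, where $\P(|\varepsilon|\le b-1)\ge1/2$. We may take $\kappa_n=1$ and $\sigma_n=b/\sqrt{\log2}$.
\end{itemize}

\section{Comparison graph structure}\label{graphs}

For deterministic graphs, \cite[Theorem 4]{HXC} bounds the error by a maximum over chains of vertex sets. The next result uses only the spectral gap, which is easy to compute and cannot decrease when comparisons are added.

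\begin{thm}[deterministic designs]\label{fixed}
There are constants $C_0,C,n_0$, depending only on $T$, with the following property. Suppose that Conditions \ref{c1} and \ref{c2} hold and $n\ge n_0$. Let $G$ be a fixed graph with all $n_{ij}\le T$ and $\lambda\ge C_0(1+\bo^2)(\log n)^2$. Then, with probability at least $1-n^{-2}$, the maximizer in \eqref{mle} exists, is unique, and satisfies
\[
\|\widehat u-u\|_\infty\le C\,\bo\,\frac{\log n}{\sqrt\lambda}.
\]
\end{thm}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

In its range, this extends the BT bound of \cite{YM} to general models and improves it by a factor $\sqrt{\log n}$. For the BT model with bounded scores, the bound of \cite{HLX} is smaller still. Under Conditions \ref{c1} and \ref{c2} alone, no further improvement is possible.

\begin{prop}\label{sharp}
There is a quasi-likelihood model satisfying Conditions \ref{c1} and \ref{c2} with $\bo\le2$ for which the following holds. For all integers $h$ and $1\le D\le2^h$, there are a simple graph on $n=D(2^{h+1}-1)$ vertices with $D/12\le\lambda\le4D$ and a score vector $u$ such that
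\[
\|\widehat u-u\|_\infty\ge c\min\{1,\log n/\sqrt\lambda\}
\]
with probability tending to one as $h\to\infty$. Here $c>0$ is an absolute constant.
\end{prop}

\begin{proof}
See Appendix \ref{appD}.
\end{proof}

For our class of models with $\bo=O(1)$, the consistency threshold is therefore $\lambda\asymp(\log n)^2$ for worst-case graphs and $np_n\asymp\log n$ for random ones.

\section{Discussion}\label{discussion}

The extra logarithms and the heterogeneity factor in \eqref{old} are both unnecessary. Several questions remain. The example in Proposition \ref{sharp} is not a true likelihood, and we do not know whether correct specification alone permits the rate $\sqrt{\log n/\lambda}$ on every graph. Theorem \ref{main} uses independence of the edges, so edges added after inspecting the random graph are covered only by Theorem \ref{fixed}. We do not claim that the dependence on $\bo$ is optimal when $M_n\to\infty$. Finally, Condition \ref{c2} excludes Laplace noise, whose log-likelihood is curved only in expectation.

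\appendix
\section*{Appendices}

Throughout, $n$ is large. The constants $c,C>0$ depend only on $T$ (and on $\gamma$ in Appendix \ref{appC}) and may change from line to line. An event is \emph{typical} if it fails with probability at most $Cn^{-5}$. Put $\xi_e=g(X_e;y_e)/\sigma_n$, and define $Z\in\R^n$ by
\[
\langle\xi,\nabla\psi\rangle=\sum_iZ_i\psi_i\qquad(\psi\in\R^n).
\]
Thus $Z_i$ is a signed sum of the $d_i$ variables $\xi_e$ at $i$. We use three standard facts.
\begin{itemize}
\item[(F1)] For a fixed orthogonal projection $\Pi$ of rank $r$, $\E\exp(c_1\|\Pi\xi\|^2)\le2^r$, where $c_1>0$ is absolute. This follows by integrating $\E e^{\langle a,\xi\rangle}\le e^{C\|a\|^2}$ over $a\sim\mathcal N(0,2c_1\Pi)$.
\item[(F2)] (Finner \cite{Finner}.) Let $F_i\ge0$ be functions of independent variables, each variable entering at most two of them. Then $\E\prod_iF_i\le\prod_i(\E F_i^2)^{1/2}$.
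\item[(F3)] (Matrix Chernoff bound \cite{Tropp}.) Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $b$, with $\E Y\succeq\mu I$. Then $\P(\lambda_{\min}(Y)\le\mu/2)\le ne^{-\mu/(8b)}$.
\end{itemize}

\section{A uniform bound on the noise}\label{appA}

Fix a connected graph with all $n_{ij}\le T$. For $\psi\in\R^n$, let $\bar\psi_i=d_i^{-1}\sum_{j\sim i}\psi_j$. For $w\in(0,\infty)^n$, put $a_i=\log(w_i/\bar w_i)$, and call $i$ a \emph{peak} if $a_i\ge5$. Define
\[
\D(w)=\|\nabla\sqrt w\|^2,\qquad \EE(w)=\D(w)+\sum_{i\text{ peak}}d_iw_ia_i .
\]
Call $w$ \emph{unimodal} if every nonempty set $\{i:w_i>t\}$ is connected.

\begin{prop}\label{noise}
Fix $\theta\ge\log n$. On a typical event, every unimodal $w$ satisfies
\[
\langle\xi,\nabla w\rangle\le C_2\,\theta\,\RR,\qquad\text{where}\quad \RR=\|w\|_1+\|w\|_\infty\log n+\theta^{-2}\EE(w)
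\]
and $C_2$ depends only on $T$.
\end{prop}

\begin{proof}
Let $\tau_i=1+c_1Z_i^2/(5d_i)$. Then $|Z_i|\le C\sqrt{d_i\tau_i}$, and $\E e^{5\tau_i}\le C$ by (F1). Each $\xi_e$ enters two of the $\tau_i$, so (F2) applies to them. We will use the inequality
\begin{equation}\label{swap}
w_j\le2w_i+2(\sqrt{w_i}-\sqrt{w_j})^2 .
\end{equation}
Each of Steps 1--3 defines a typical event that does not depend on $w$. Step 4 is deterministic.

\medskip\noindent\emph{Step 1: connected sets.} We show that
\begin{equation}\label{s1}
\sum_i\tau_iw_i\le C\RR\log\theta .
\end{equation}
We count connected sets by the classical percolation argument for lattice animals. In site percolation with density $\theta^{-2}$, a connected set $S$ is an open cluster with probability $\nu(S)=\theta^{-2|S|}(1-\theta^{-2})^{|\delta S|}$. Hence $\sum_S\nu(S)\le n$. By (F2), $\E\exp(\sum_{i\in S}\tau_i)\le C^{|S|}$. Apply Markov's inequality to $\sum_S\nu(S)C^{-|S|}\exp(\sum_{i\in S}\tau_i)$. Typically, every connected $S$ satisfies
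\[
\sum_{i\in S}\tau_i\le6\log n+C|S|\log\theta+2\theta^{-2}|\delta S| .
\]
Take $S=\{w>t\}$ and integrate over $0<t<\|w\|_\infty$. By \eqref{swap},
\[
\int|\delta\{w>t\}|\,dt=\sum_j\big(\max_{i\sim j}w_i-w_j\big)_+\le\|w\|_1+4\D(w).
\]
This proves \eqref{s1}.

\medskip\noindent\emph{Step 2: averages over neighbors.} Define
\[
\A=\{i:d_i\ge\theta^{3/2},\ d_i\tau_i\ge\theta^2\},\qquad
\chi_i=\tau_i\,(e^{\tau_i}\wedge\theta^{1/2})\,\mathbf 1\{i\in\A\}.
\]
We show that
\begin{equation}\label{s2}
\sum_i\chi_i\bar w_i\le C\RR .
\end{equation}
The definition of $\A$ gives $\theta\chi_i/d_i\le\tau_i$ and $\chi_i/d_i\le\tau_i^2e^{\tau_i}/(d_i\vee\theta^2)$. Since $e^z\le1+ze^z$, for $0\le s\le1$ we have
\[
\E\exp(2s\theta\chi_i/d_i)\le1+\frac{2s\theta\,\E[\tau_i^2e^{3\tau_i}]}{d_i\vee\theta^2}\le\exp\Big(\frac{Cs\theta}{d_i\vee\theta^2}\Big).
\]
For each $j$, use this with $s=n_{ij}/T$, and apply (F2) and Markov's inequality. Typically, for all $j$,
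\[
\sum_{i\sim j}\frac{\chi_i}{d_i}\le C\sum_{i\sim j}\frac1{d_i\vee\theta^2}+\frac{6T\log n}\theta .
\]
Multiply by $w_j$ and sum over $j$. The left side becomes $\sum_i\chi_i\bar w_i$. By \eqref{swap} and $\theta\ge\log n$, the right side becomes at most $C(\|w\|_1+\theta^{-2}\D(w))$. This proves \eqref{s2}.

\medskip\noindent\emph{Step 3: the smoothed test function.} Call $i$ \emph{heavy} if $d_i\ge\theta^2$, and \emph{light} otherwise. We show that
\begin{equation}\label{s3}
\sum_{i\text{ heavy}}Z_i\bar w_i\le C\theta\RR .
\end{equation}
As in Maurey's empirical method, we write an average as the expectation of a function with few degrees of freedom. Let $\eta_1,\dots,\eta_n$ be standard exponential variables, independent of each other and of $\xi$. For heavy $i$, let $\pi(i)$ be the neighbor $j$ that minimizes $\eta_j/n_{ij}$. Then $\pi(i)=j$ with probability $n_{ij}/d_i$, and the minimum is exponential with rate $d_i$.

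Let $F$ be the range of $\pi$. If $j\in F$, then either $\eta_j\le2T\theta^{-2}\log n$, or the minimum at some heavy vertex exceeds $2\theta^{-2}\log n$. Therefore
\begin{equation}\label{range}
\P_\pi(j\in F)\le2T\theta^{-2}\log n+n^{-1}\le C/\log n .
\end{equation}

For $\psi\in\R^n$, set $\psi^\pi_i=\psi_{\pi(i)}$ for heavy $i$ and $\psi^\pi_i=0$ for light $i$. The inequality $\|\nabla v\|^2\le2\sum_id_iv_i^2$, applied to $v=\psi^\pi-\psi$, gives
\begin{equation}\label{energy}
\E_\pi\|\nabla\psi^\pi\|^2\le2\|\nabla\psi\|^2+4\sum_id_i\,\E_\pi(\psi_i^\pi-\psi_i)^2\le10\|\nabla\psi\|^2+4\theta^2\|\psi\|^2 .
\end{equation}
For $U\subset V$, let $\Pi_{\pi,U}$ be the orthogonal projection onto $\{\nabla\psi^\pi:\operatorname{supp}\psi\subset U\}$. Its rank is at most $|U|$. Put
\[
Y_\pi=\max_{U\subset V}\big\{c_1\|\Pi_{\pi,U}\xi\|^2-|U|\log(2n)\big\}.
\]
By (F1), $\E_\xi e^{Y_\pi}\le\sum_Un^{-|U|}\le e$ for each $\pi$. By Jensen's and Markov's inequalities, the event $\E_\pi Y_\pi\le6\log n$ is typical.

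If $\psi$ is supported in $S$, then $\nabla\psi^\pi$ lies in the range of $\Pi_{\pi,S\cap F}$. On the event just described, Cauchy--Schwarz, \eqref{range} and \eqref{energy} yield
\begin{equation}\label{sub}
\sum_{i\text{ heavy}}Z_i\bar\psi_i=\E_\pi\langle\xi,\nabla\psi^\pi\rangle\le C\sqrt{|S|+\log n}\,\sqrt{\|\nabla\psi\|^2+\theta^2\|\psi\|^2}.
\end{equation}

Write $w=\sum_m\psi^{(m)}$, where $\psi^{(m)}=(w-2^m)_+\wedge2^m$ and $m$ ranges over the integers with $2^m<\|w\|_\infty$. The support of $\psi^{(m)}$ is $S_m=\{w>2^m\}$. For $\psi=\psi^{(m)}$, the right side of \eqref{sub} is at most
\[
C\theta2^m(|S_m|+\log n)+C\theta^{-1}2^{-m}\|\nabla\psi^{(m)}\|^2 .
\]
We have $\sum_m2^m|S_m|\le2\|w\|_1$ and $\sum_m2^m\le2\|w\|_\infty$. For $s,t\in[2^m,2^{m+1}]$ we also have $2^{-m}(s-t)^2\le8(\sqrt s-\sqrt t)^2$. Summing over $m$ on each edge gives $\sum_m2^{-m}\|\nabla\psi^{(m)}\|^2\le8\D(w)$. This proves \eqref{s3}.

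\medskip\noindent\emph{Step 4: the remainder.} By \eqref{s3}, it remains to bound $\sum_i|\rho_i|$, where $\rho_i=Z_i(w_i-\bar w_i)$ for heavy $i$ and $\rho_i=Z_iw_i$ for light $i$. There are three cases.

If $i\notin\A$, then $i$ is light and $|\rho_i|\le C(\theta+\theta^{3/4}\tau_i)w_i$. By \eqref{s1}, these terms sum to at most $C\theta\RR$.

Suppose that $i\in\A$ is not a peak. Then $w_i\le e^5\bar w_i$ and $\tau_i\le\chi_i$. For light $i$, this gives $|\rho_i|\le C\theta\chi_i\bar w_i$. For heavy $i$, put $\D_i=\sum_{j\sim i}(\sqrt{w_i}-\sqrt{w_j})^2$. Cauchy--Schwarz gives $|w_i-\bar w_i|\le C\sqrt{\bar w_i\D_i/d_i}$, so
\[
|\rho_i|\le C\sqrt{\tau_i\bar w_i\D_i}\le C(\theta\chi_i\bar w_i+\D_i/\theta).
\]
By \eqref{s2}, these terms sum to at most $C\theta\RR$.

Finally, suppose that $i\in\A$ is a peak. Then
\[
|\rho_i|\le C\sqrt{d_i\tau_i}\,w_i\le C\Big(\frac{d_iw_ia_i}\theta+\theta\,\frac{\tau_iw_i}{a_i}\Big),\qquad
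\frac{\tau_iw_i}{a_i}\le w_i+\frac{2\tau_iw_i}{\log\theta}+\chi_i\bar w_i .
\]
In the last inequality, the first term suffices if $a_i\ge\tau_i$, and the second suffices if $a_i\ge\frac12\log\theta$. Otherwise $w_i=e^{a_i}\bar w_i\le(e^{\tau_i}\wedge\theta^{1/2})\bar w_i$, and the third suffices. By the definition of $\EE$, \eqref{s1} and \eqref{s2}, these terms also sum to at most $C\theta\RR$.
\end{proof}

\section{Proof of Theorem \ref{fixed}}\label{appB}

\subsection{An auxiliary equation}

We first modify the likelihood away from the truth; a surrogate likelihood is also used in \cite{HLX}. Let
\[
\phi_e(t)=\{g(X_e;y_e)-g(X_e;y_e+\bo t)\}/\sigma_n\qquad(|t|\le1/\bo),
\]
and extend $\phi_e$ continuously to $\R$ with slope one. Then $\phi_e$ is continuous and nondecreasing, and $\phi_e(0)=0$. Call $e$ \emph{curved} if the event in Condition \ref{c2} occurs for $X_e$. In that case $\phi_e(t)-t$ is nondecreasing. Let $E'$ be the set of curved edges and $L'$ its Laplacian.

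Suppose that $(V,E')$ is connected. Then $\sum_e\int_0^{\nabla_ex}(\phi_e(t)-\xi_e)\,dt$ is strongly convex on $\{x:\sum_ix_i=0\}$. Its minimizer $x$ satisfies
\begin{equation}\label{eq}
\sum_eJ_e\nabla_e\psi=\langle\xi,\nabla\psi\rangle\quad\text{for all }\psi\in\R^n,\qquad J_e:=\phi_e(\nabla_ex).
\end{equation}
Each $J_e$ is zero or has the sign of $\nabla_ex$, and $|J_e|\ge|\nabla_ex|$ on curved edges.

If $\bo(\max x-\min x)<1$, then \eqref{eq} says that $u+\bo x$ is a critical point of the concave objective in \eqref{mle}. Near this point the objective is strictly concave modulo constants. Hence $\widehat u$ exists, is unique, and satisfies
\begin{equation}\label{reduce}
\|\widehat u-u\|_\infty\le\bo(\max x-\min x).
\end{equation}
It therefore suffices to bound $\max x-\min x$. The vector $-x$ solves a problem of the same form, with $-\xi_e$ and $-\phi_e(-t)$. Every upper bound below thus has a matching lower bound.

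\subsection{The test function}

\begin{lem}\label{test}
Let $G$ be fixed, with all $n_{ij}\le T$ and $\lambda\ge200T\log n$. Let $\theta\ge\log n$ and $\beta=\theta/(66C_2)$. On a typical event, $L'\succeq L/4$ and there is a $w\in(0,\infty)^n$ such that
\begin{itemize}
\item[(a)] $w_i\le e^{\beta x_i}$ for all $i$, and $\max x\le\beta^{-1}\log\|w\|_\infty+C\sqrt{\log n/\lambda}$;
\item[(b)] $\sum_e|J_e|\,|\nabla_ew|\le C\theta\|w\|_1$ and $\D(w)\le C\theta^2\|w\|_1$.
\end{itemize}
\end{lem}

\begin{proof}
On the complement of the constants, $L^{-1/2}L'L^{-1/2}$ is a sum of independent matrices of norm at most $2/\lambda$, and its mean is at least $I/2$. By (F3), typically $L'\succeq L/4$. In particular, $x$ is defined and each vertex $i$ has at least $d_i/4$ curved edges. By (F1), typically $|Z_i|\le C\sqrt{d_i\log n}$ for all $i$. We also assume the event of Proposition \ref{noise}.

We begin as in the chaining of \cite{HXC}. Let $s$ maximize $x$. Taking $\psi$ in \eqref{eq} to be the indicator of $s$ gives $\sum_{e\ni s}|J_e|=Z_s\le C\sqrt{d_s\log n}$. Hence at least $d_s/8$ curved edges at $s$ lead to vertices $j$ with
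\[
x_j\ge t_*:=x_s-C\sqrt{\log n/\lambda}.
\]
There are at least $d_s/(8T)\ge\log n$ such vertices. Define
\[
\tilde x_i=t_*\wedge\max_{P}\min_{j\in P}x_j,\qquad w_i=e^{\beta\tilde x_i},
\]
where $P$ ranges over the paths from $s$ to $i$, endpoints included. Then (a) holds, and $\|w\|_\infty\log n\le\|w\|_1$. For $t<t_*$, the set $\{\tilde x>t\}$ is the component of $s$ in $\{x>t\}$, so $w$ is unimodal.

Adjacent vertices satisfy $\tilde x_i\wedge x_j\le\tilde x_j\le x_j$. If $\tilde x_i>\tilde x_j$, it follows that $\tilde x_j=x_j$, and so $x_i-x_j\ge\tilde x_i-\tilde x_j$. Consequently
\begin{equation}\label{Q}
Q:=\sum_eJ_e\nabla_ew=\sum_e|J_e|\,|\nabla_ew|\ge\beta^{-1}\sum_{e\in E'}\nabla_ew\,\nabla_e\log w .
\end{equation}
Denote the last sum by $\Sigma$. Since $L\preceq4L'$ and $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$, we have $\D(w)\le\Sigma$.

Now let $i$ be a peak. At most $d_i/8$ edges at $i$ lead to a vertex with $w_j>8\bar w_i$, so at least $d_i/8$ curved edges lead to a vertex with $w_j\le8\bar w_i$. On these edges, $\log(w_i/w_j)\ge a_i/2$ and $w_i-w_j\ge w_i/2$. An edge is counted in this way only from its upper endpoint. Thus $\sum_{i\text{ peak}}d_iw_ia_i\le32\Sigma$, and \eqref{Q} gives $\EE(w)\le33\beta Q$.

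By \eqref{eq} and Proposition \ref{noise},
\[
Q\le2C_2\theta\|w\|_1+33C_2\beta Q/\theta=2C_2\theta\|w\|_1+Q/2 .
\]
Hence $Q\le4C_2\theta\|w\|_1$. Since $\D(w)\le\beta Q$, both parts of (b) follow.
\end{proof}

\subsection{Completion of the proof}

Apply Lemma \ref{test} with $\theta=c\sqrt\lambda$, where $c$ is small enough that (b) gives $\D(w)\le\lambda\|w\|_1/8$. The hypotheses of the lemma hold when $C_0$ is large.

Let $b$ be a median of the coordinates of $x$, and put $v=(\sqrt w-e^{\beta b/2})_+$. By (a), $v$ vanishes on at least half of the vertices. Hence $\lambda\|v\|^2/2\le\|\nabla v\|^2\le\D(w)$, and
\[
\|w\|_1\le2\|v\|^2+2ne^{\beta b}\le\tfrac12\|w\|_1+2ne^{\beta b}.
\]
Thus $\|w\|_\infty\le4ne^{\beta b}$, and (a) gives $\max x-b\le C\log n/\sqrt\lambda$. The same bound holds for $b-\min x$. For large $C_0$ we get $\bo(\max x-\min x)<1$, and \eqref{reduce} proves the theorem. \qed

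\section{Proof of Theorem \ref{main}}\label{appC}

Write $p=p_n$ and $d=np$, and set
\[
\theta=\sqrt{d\log n},\qquad \Delta=K\sqrt{\log n/d},\qquad k=\lfloor\gamma d/64\rfloor,\qquad\epsilon=(\log n)^{-1/2}.
\]
The constant $K\ge1$ is chosen at the end; until then, no other constant depends on it. Recall that $C_0\log n\le d\le n$, with $C_0$ large.

\subsection{Marked edges}

Sample in advance an outcome for each of the $T$ trials of every pair. Put $r_{ij}=(p_{ij}\wedge p)/2$. Represent the indicator that the first trial of $\{i,j\}$ takes place as $A_{ij}\vee H_{ij}$, with independent variables
\[
H_{ij}\sim\mathrm{Ber}(r_{ij}),\qquad A_{ij}\sim\mathrm{Ber}\big((p_{ij}-r_{ij})/(1-r_{ij})\big).
\]
The second parameter is at least $r_{ij}$. Call the first-trial edge $ij$ \emph{marked} if $H_{ij}=1$, and let $H$ be the set of marked edges. Then $G=G_0\cup H$, where $G_0$ consists of the first-trial edges with $A_{ij}=1$ and the edges from the other trials. The graph $G_0$, the set $H$ and the outcomes are independent. The following events are typical.

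\begin{itemize}
\item[(E1)] \emph{The curved edges of $G_0$ have spectral gap at least $\gamma d/8$.}

Their expected Laplacian has gap at least $\gamma d/4$, so this follows from (F3). On this event the solution $x(H')$ of \eqref{eq} on $G_0\cup H'$ is defined for every set $H'$ of first-trial edges. We write $x=x(H)$.

\item[(E2)] \emph{The conclusions of Lemma \ref{test} hold, and $\|x\|^2\le Cn/d$.}

Condition on a graph $G$ with $\lambda\ge\gamma d/8$ and apply the lemma. By (F1), typically $\langle\xi,\nabla x\rangle\le C\sqrt n\|\nabla x\|$. Taking $\psi=x$ in \eqref{eq} gives $\|\nabla x\|^2/4\le C\sqrt n\|\nabla x\|$. Hence $\lambda\|x\|^2\le\|\nabla x\|^2\le Cn$.

\item[(E3)] \emph{Every vertex $i$ has at least $4k$ marked curved edges, and $\sum_{e\in H,\,e\ni i}|\xi_e|\le Cd$.}

The count has mean at least $\gamma d/8$, and the exponential of the sum has mean at most $(1+Cp)^n$. Chernoff bounds give both claims.

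\item[(E4)] \emph{Every set $S$ with $|S|\le\epsilon n$ spans at most $k|S|/8$ marked edges.}

By the Chernoff bound, this fails with probability at most
\[
\sum_{1\le s\le\epsilon n}n^s(8esp/k)^{ks/8}\le\sum_{s\ge1}\{n(C\epsilon)^{k/8}\}^s .
\]
\end{itemize}

\subsection{Vertices with a large error}

\begin{lem}\label{pull}
On a typical event, every vertex $i$ with $x_i\ge2\Delta$ has at least $3k$ marked edges with $|J_e|>\Delta$.
\end{lem}

\begin{proof}
For a vertex $i$ and a set $U$ of $k$ other vertices, let $iU$ be the set of first-trial edges joining $i$ to $U$. Put $B(H')=\{j:x_j(H')\ge\Delta/2\}$. Call $(i,U)$ \emph{bad} if
\[
iU\subset H,\qquad|B(H\setminus iU)|\le\epsilon n,\qquad|U\cap B(H\setminus iU)|\ge k/2 .
\]

We first show that typically no pair is bad. Condition on $G_0$ and all outcomes, assuming (E1). Then $B(\cdot)$ is a deterministic map. If $H'$ is disjoint from $iU$, then
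\[
\P(H=H'\cup iU)=\P(H=H')\prod_{j\in U}\frac{r_{ij}}{1-r_{ij}}\le p^k\,\P(H=H').
\]
For a set $B$ with $|B|\le\epsilon n$, at most $2^k\epsilon^{k/2}n^k/k!$ sets $U$ of size $k$ satisfy $|U\cap B|\ge k/2$. Sum over $U$ for fixed $H'$ and $i$, and then over $H'$ and $i$. The expected number of bad pairs is at most
\[
n\,(2d\sqrt\epsilon)^k/k!\le n(C\sqrt\epsilon)^k\le n^{-5}.
\]

Now assume (E1)--(E3) and that no pair is bad. Suppose that the conclusion fails at a vertex $i$ with $x_i\ge2\Delta$. By (E3), there is a set $U$ of size $k$ such that all edges of $iU$ are marked and curved and have $|J_e|\le\Delta$. Since these edges are curved, $x_j\ge\Delta$ for all $j\in U$.

Let $x'=x(H\setminus iU)$ and $\psi=x-x'$. The edges that disappear from $G$ form the set $N=iU\setminus G_0$. Subtracting the two versions of \eqref{eq} gives
\[
\sum_{e\in E\setminus N}\{\phi_e(\nabla_ex)-\phi_e(\nabla_ex')\}\nabla_e\psi=\sum_{e\in N}(\xi_e-J_e)\nabla_e\psi .
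\]
Every term on the left is nonnegative, and by (E1) the sum is at least $\gamma d\|\psi\|^2/8$. By (E3), the right side is at most $2\|\psi\|(Cd+k\Delta)$. Hence $\|\psi\|\le C(1+\Delta)$.

The number of coordinates with $|\psi_j|\ge\Delta/2$ is therefore at most
\[
C(1+\Delta^{-2})\le C(1+d/\log n)\le k/2 .
\]
So at least $k/2$ vertices of $U$ lie in $B(H\setminus iU)$. Moreover, by (E2),
\[
|B(H\setminus iU)|\le8(\|x\|^2+\|\psi\|^2)/\Delta^2\le Cn/\log n\le\epsilon n .
\]
Thus $(i,U)$ is bad, a contradiction.
\end{proof}

\subsection{Completion of the proof}

Assume (E1)--(E4) and the event of Lemma \ref{pull}. Let $w$ and $\beta$ be as in Lemma \ref{test}. We claim that, for a large enough constant $K$,
\begin{equation}\label{claim}
\|w\|_\infty<2ne^{2\beta\Delta}.
\end{equation}
Suppose not, and let $W=\{i:w_i\ge e^{2\beta\Delta}\}$. Then $\sum_{i\in W}w_i\ge\|w\|_1/2$. By Lemma \ref{test}(a), $x_i\ge2\Delta$ on $W$.

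For $i\in W$, let $m_i$ be the number of marked edges $ij$ with $w_j>w_i/2$. Since $\beta\Delta\ge c\log n\ge\log2$, both ends of such an edge lie in $S_*=\{j:x_j\ge\Delta\}$. By (E2), $|S_*|\le\epsilon n$. Apply (E4) to the sets $S_*\cap\{w>t\}$ and integrate over $t$. This gives
\[
\sum_{i\in W}w_im_i\le4\sum_{ij\in H:\ i,j\in S_*}(w_i\wedge w_j)\le\frac k2\|w\|_1 .
\]
By Lemma \ref{pull}, each $i\in W$ has at least $3k-m_i$ edges $e=ij$ with $|J_e|>\Delta$ and $w_j\le w_i/2$. Each such edge is counted only from its upper endpoint, so
\[
\sum_e|J_e|\,|\nabla_ew|\ge\frac\Delta2\sum_{i\in W}w_i(3k-m_i)\ge\frac{k\Delta}2\|w\|_1\ge cK\theta\|w\|_1 .
\]
For large $K$ this contradicts Lemma \ref{test}(b), which proves \eqref{claim}.

Fix such a $K$. By \eqref{claim} and Lemma \ref{test}(a),
\[
\max x\le2\Delta+\frac{\log(2n)}\beta+C\sqrt{\frac{\log n}d}\le C\sqrt{\frac{\log n}d}.
\]
The same bound holds for $-\min x$. The total failure probability is at most $Cn^{-5}\le n^{-2}$. For large $C_0$, condition \eqref{sparse} gives $\bo(\max x-\min x)<1$, and \eqref{reduce} proves the theorem. \qed

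\section{Proofs of Propositions \ref{minimax} and \ref{sharp}}\label{appD}

\begin{proof}[Proof of Proposition \ref{minimax}]
Let $s=\min\{1,\sqrt{\log n/(4Inp_n)}\}$. For $2\le j\le n$, let $u^{(j)}$ equal $s$ at coordinate $j$ and zero elsewhere. These vectors are at mutual $\ell_\infty$ distance $s$. The joint law of the graph and the outcomes under $u^{(j)}$ has divergence at most $Inp_ns^2\le\frac14\log n$ from the law under $u=0$. By Fano's inequality, every rule for identifying $j$ errs, for some $j$, with probability at least
\[
1-\frac{\frac14\log n+\log2}{\log(n-1)}\ge\frac12 .
\]
An estimate with error below $s/2$ would identify $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
\emph{The graph.} Take a complete binary tree of depth $h$. Replace each node by $D$ vertices and each tree edge by a complete bipartite graph. Let $V_j$ be the $D2^j$ vertices at depth $j$, and let $E_j$ be the edges oriented from $V_j$ to $V_{j+1}$. Add a clique on $V_h$. The vertices of $V_0$ have degree $2D$, so $\lambda\le4D$.

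Let $v$ have mean zero on $V_h$, and let $N_j$ be its Euclidean norm on $V_j$. The triangle inequality in $\ell_2(E_j)$ gives
\[
\sqrt{2D}\,N_j\le\sqrt D\,N_{j+1}+\|\nabla v\|_{\ell_2(E_j)},
\]
and the clique contributes $|V_h|N_h^2$ to $\|\nabla v\|^2$. Together these give $(1-2^{-1/2})\|v\|\le D^{-1/2}\|\nabla v\|$. Hence $\lambda\ge D/12$.

\emph{The model.} Let $\mu$ be the continuous odd function with slope $2$ on $[-1,1]$ and slope $1$ elsewhere. Let $X_e=\mu(y_e)+\varepsilon_e$, with independent uniform signs $\varepsilon_e$, and let $\ell(x;y)=xy-\int_0^y\mu$. Both conditions hold with $\kappa_n=1$ and $\sigma_n=2$. Set $u=-j$ on $V_j$, so that $y_e=1$ on every $E_j$.

\emph{The error.} By strong concavity, $\widehat u$ exists and is unique. We may assume $\|\widehat u-u\|_\infty\le1$. Then $z_e=\nabla_e(\widehat u-u)$ satisfies $|z_e|\le2$, and on $E_j$,
\[
\mu(1+z_e)-\mu(1)=\tfrac32z_e-\tfrac12|z_e| .
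\]
Let $b_j$ be the average of $\widehat u-u$ on $V_j$. Let $\alpha_j$ and $\bar\varepsilon_j$ be the averages of $|z_e|$ and $\varepsilon_e$ on $E_j$. Since $E_j$ is biregular, summing the score equations over $V_0\cup\dots\cup V_j$ gives
\[
3(b_j-b_{j+1})=\alpha_j+2\bar\varepsilon_j .
\]
For $i\in V_j$ with $1\le j<h$, let $\zeta_i$ be the signed sum of the $3D$ variables $\varepsilon_e$ at $i$. The score equation at $i$ gives $|\zeta_i|\le2\sum_{e\ni i}|z_e|$. Averaging over $V_j$ and summing over $j$, we obtain
\[
\Xi:=\sum_{j=1}^{h-1}\frac1{|V_j|}\sum_{i\in V_j}|\zeta_i|\le6D\sum_{j=0}^{h-1}\alpha_j .
\]
Hence $3(b_0-b_h)\ge\Xi/(6D)+2\sum_j\bar\varepsilon_j$.

By Khintchine's inequality, $\E\Xi\ge ch\sqrt D$. Changing one sign on $E_j$ changes $\Xi$ by at most $4/|V_j|$, so $\operatorname{Var}\Xi\le C$ by the Efron--Stein inequality. Also, $\sum_j\bar\varepsilon_j$ is centered with variance at most $D^{-2}$. By Chebyshev's inequality, with probability tending to one, either $\|\widehat u-u\|_\infty>1$ or $b_0-b_h\ge ch/\sqrt D$. Since $D\le2^h$ implies $h\ge c\log n$, the proposition follows.
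\end{proof}

\end{document}
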